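# An Elementary Proof of Uniform Convergence for Kernel Learning of PDE Solution Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Hu and Ortega on the uniform convergence of their kernel estimator of the solution operator of a linear partial differential equation (PDE). The error is tested against a single dual vector, and a two-case estimate on the length of that vector bounds the whole error at once. The probabilistic input is proved in a few lines from the convexity of a scalar function. The argument needs no splitting into estimation and approximation errors, no operator Bernstein inequality, and no operator monotonicity. It gives the stated rate and the stated constant for every sample size, and it removes the effective rank from that constant.

**Key words.** Operator learning, kernel methods, source conditions, error bounds

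## 1. Introduction

When a linear boundary value problem must be solved for many different data, it pays to approximate its solution operator once. Consider, on a possibly unbounded domain $D\subset\mathbb R^d$, the Dirichlet problem

$$
\begin{cases}\mathcal L_su=f&\text{in }D,\\ u=g&\text{on }\partial D,\end{cases}\tag{1.1}
$$

where $\mathcal L_s$ is a known linear differential operator of order $s$. Hu and Ortega [8] approximate $\mathcal T:(f,g)\mapsto u$ by an operator $\widehat{\mathcal T}_{\lambda,N}$, obtained by kernel ridge regression at $N$ random points with regularization parameter $\lambda$. Their main theorem bounds its error uniformly over a class of inputs. *The purpose of this paper is to prove that theorem, including its constant, from elementary inequalities for vectors and real numbers.*

### 1.1. Literature review

The proof in [8] follows the scheme of [9], which belongs to the integral operator approach to learning theory [15]. It introduces a population estimator and splits the error in two. One part is bounded by spectral calculus. The other is split again and handled by a resolvent identity and Minsker's operator Bernstein inequality [11], which rests on Lieb's concavity theorem.

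We know of no other written proof of this theorem. A shorter route to its rate can, however, be assembled from the work of Bauer, Pereverzev, and Rosasco [2]; see Blanchard and Mücke [3] for inverse problems. One expresses the error through the empirical covariance operator $B_N$ and transfers the source condition from the population operator $B$ to $B_N$. The transfer uses $\|B^\gamma-B_N^\gamma\|\le\|B-B_N\|^\gamma$, a consequence of the Löwner–Heinz theorem, or alternatively the Cordes inequality. Spectral calculus for $B_N$ and the concentration theorem of Pinelis [12] then finish the argument. This is the closest earlier method. Related operator techniques are used for noiseless regression in [1, 10] and for physics-informed regression in [4].

The three routes compare as follows, where $\varepsilon=\|B_N-B\|$ and the source set has radius one.

| | Proof in [8] | Route through [2, 3] | This paper |
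|---|---|---|---|
| Population estimator | used | not used | not used |
| Fractional power | two spectral estimates | Löwner–Heinz or Cordes, then a spectral estimate | Hölder's inequality for one sum |
| Concentration | operator Bernstein, quoted | Pinelis, quoted | scalar convexity, proved |
| Bound | $\lambda^\gamma+2\Vert B\Vert^\gamma\varepsilon/\lambda$ | $\lambda^\gamma+\varepsilon^\gamma$ or $(\lambda+\varepsilon)^\gamma$ | $\max\{\lambda^\gamma,\,2\Vert B\Vert^\gamma\varepsilon/\lambda\}$ |

The last row matters for the full statement. In part of the parameter range, the bound asserted in [8] is exactly $\lambda^\gamma$, and the bounds of both earlier routes exceed this value whenever $\varepsilon>0$.

The individual tools below are classical. Testing an error against the solution of a dual problem is the Aubin–Nitsche device [5]. Inequality (3.4) is the moment inequality of regularization theory [6], and Rudi and Rosasco [14] use an operator form of it for kernel methods. Proposition 3.2 is a known consequence of [12] (see [13]), and our proof of it combines Pinelis's hyperbolic cosine with Hoeffding's convexity argument [7]. The contribution here is the short arrangement of these tools around inequality (3.3), whose two cases produce the two terms of the theorem.

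### 1.2. Main results

With the notation of Section 2, the result to be proved [8, Theorem 3.4] is the following. Let $\gamma,\delta\in(0,1)$, $S>0$, $\alpha\in(0,\frac12)$, and $\lambda=N^{-\alpha}$. Then, with probability at least $1-\delta$,

$$
\|\widehat{\mathcal T}_{\lambda,N}-\mathcal T\|_{\mathcal F_S^\gamma}
\le \max\Big\{S,\ 2\sqrt{8\log(7r_N/\delta)}\,M^{2\gamma+2}S\Big\}\,
N^{-\min\{\alpha\gamma,\frac12(1-2\alpha)\}}. \tag{1.2}
$$

Here $M=\binom{d+s}{d}C\kappa$, and $r_N$ is the effective rank (trace divided by norm) of a positive semidefinite variance operator. We only need to know that $r_N\ge1$. The paper is organized as follows.

1. Section 2 fixes the setting and writes the error in closed form. The only kernel result quoted is the textbook bound (2.2), which is already needed to define the estimator. No result of [8] is used.

2. Section 3 proves a deterministic error bound (Proposition 3.1) and a concentration bound (Proposition 3.2). Substituting one into the other gives Theorem 3.3, which is (1.2) with $7r_N$ replaced by $2$ and which covers every choice $\lambda\propto N^{-\alpha}$. Section 4 concludes.

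## 2. Methodology

### 2.1. Problem formulation

Let $\mathcal L_s=\sum_{|\beta|\le s}\varphi_\beta\partial^\beta$ have bounded Borel coefficients. Put $h=f$ in $D$ and $h=g$ on $\partial D$. Then (1.1) reads

$$
P_su=h\quad\text{on }\overline D,\qquad P_s:=\mathbf 1_D\mathcal L_s+\mathbf 1_{\partial D}I=\sum_{|\beta|\le s}\phi_\beta\partial^\beta. \tag{2.1}
$$

We write $u=\mathcal Th$ and let $C$ be a common bound for the $|\phi_\beta|$. As in the proofs of [8], the equation $P_s\mathcal Th=h$ is understood pointwise, which gives meaning to the sampled values of $h$.

Let $K\in C_b^{2s+1}(\overline D\times\overline D)$ be a nonzero Mercer kernel, and set $\kappa^2=\|K\|_{C_b^{2s}}$. Its reproducing kernel Hilbert space $\mathcal H_K$ is separable because $K$ is continuous. Norms and inner products without subscripts are those of $\mathcal H_K$, and for operators $\|\cdot\|$ is the operator norm. The points $X^{(1)},\dots,X^{(N)}$ are drawn independently from a probability measure $\mu$ on $\overline D$.

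### 2.2. An operator formulation of the error

By [16, Corollary 4.36], applied to the restriction of $K$ to $D\times D$, every $u\in\mathcal H_K$ is $s$ times continuously differentiable in $D$, and

$$
|\partial^\beta u(x)|\le\big(\partial^{(\beta,\beta)}K(x,x)\big)^{1/2}\|u\|\le\kappa\|u\|,\qquad x\in D,\ |\beta|\le s. \tag{2.2}
$$

For $\beta=0$ this also holds on $\partial D$, by the reproducing property. The sum in (2.1) has $\binom{d+s}{d}$ terms, so for each $x\in\overline D$ the Riesz theorem gives $v_x\in\mathcal H_K$ with

$$
P_su(x)=\langle u,v_x\rangle,\qquad \|v_x\|\le M:=\tbinom{d+s}{d}C\kappa .
$$

In the notation of [8], $v_x=P_s^{(1,0)}K(x,\cdot)$. The map $x\mapsto v_x$ is weakly measurable, hence measurable. The operator $\xi_x:=\langle\cdot,v_x\rangle v_x$ has Hilbert–Schmidt norm $\|\xi_x\|_{\rm HS}=\|v_x\|^2\le M^2$. Consequently

$$
B_s:=\int_{\overline D}\xi_x\,d\mu(x)=P_s^*P_s,\qquad B_{s,N}:=\frac1N\sum_{i=1}^N\xi_{X^{(i)}}
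$$

are self-adjoint and positive semidefinite, with Hilbert–Schmidt norm at most $M^2$. In particular, $\|B_s\|\le M^2$, and $B_s$ has an orthonormal basis of eigenvectors.

For $\lambda>0$, the ***empirical solution operator estimator*** of [8] is

$$
\widehat{\mathcal T}_{\lambda,N}h:=(B_{s,N}+\lambda I)^{-1}\frac1N\sum_{i=1}^Nh(X^{(i)})\,v_{X^{(i)}}. \tag{2.3}
$$

It solves the normal equation for minimizing $\frac1N\sum_i|P_su(X^{(i)})-h(X^{(i)})|^2+\lambda\|u\|^2$. For $\gamma\in(0,1)$ and $S>0$, the ***source-induced input space*** and the ***reconstruction error*** are

$$
\mathcal F_S^\gamma:=\{h:\ \mathcal Th=B_s^\gamma\psi\text{ for some }\psi\in\mathcal H_K\text{ with }\|\psi\|<S\},
$$

$$
\|\widehat{\mathcal T}_{\lambda,N}-\mathcal T\|_{\mathcal F_S^\gamma}:=\sup_{h\in\mathcal F_S^\gamma}\|\widehat{\mathcal T}_{\lambda,N}h-\mathcal Th\|.
$$

If $u=\mathcal Th\in\mathcal H_K$, then $h(x)=\langle u,v_x\rangle$, so the average in (2.3) equals $B_{s,N}u$. Hence

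$$
\mathcal Th-\widehat{\mathcal T}_{\lambda,N}h=\lambda(B_{s,N}+\lambda I)^{-1}u. \tag{2.4}
$$

## 3. Reconstruction error bounds

The sample enters our bounds only through the number

$$
\varepsilon:=\|B_{s,N}-B_s\|.
$$

**Deterministic bound.** We first estimate the error for an arbitrary set of sample points.

**Proposition 3.1 (Uniform error bound for a fixed sample).** *For all $\lambda>0$, $\gamma\in(0,1)$, and $S>0$,*

$$
\|\widehat{\mathcal T}_{\lambda,N}-\mathcal T\|_{\mathcal F_S^\gamma}\le S\max\Big\{\lambda^\gamma,\ \frac{2M^{2\gamma}\varepsilon}{\lambda}\Big\}. \tag{3.1}
$$

*Proof.* Let $\mathcal Th=B_s^\gamma\psi$ with $\|\psi\|<S$, and let $w\in\mathcal H_K$ be a unit vector. Let $z$ solve the dual problem $B_{s,N}z+\lambda z=\lambda w$, and put $b=\|z\|$. By (2.4) and self-adjointness,

$$
\langle\mathcal Th-\widehat{\mathcal T}_{\lambda,N}h,\,w\rangle=\langle B_s^\gamma\psi,z\rangle\le S\|B_s^\gamma z\|. \tag{3.2}
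$$

Take squared norms in the dual problem and drop the nonnegative cross term. This gives $\|B_{s,N}z\|^2+\lambda^2b^2\le\lambda^2$. Thus $b\le1$, and

$$
\|B_sz\|\le\lambda\sqrt{1-b^2}+\varepsilon b\le\lambda+b\Big(\varepsilon-\frac{\lambda b}{2}\Big). \tag{3.3}
$$

Let $z_j$ be the coordinates of $z$ in an orthonormal eigenbasis of $B_s$, with eigenvalues $t_j$. Hölder's inequality and $b\le1$ give

$$
\|B_s^\gamma z\|^2=\sum_jt_j^{2\gamma}z_j^2\le\Big(\sum_jt_j^2z_j^2\Big)^\gamma\Big(\sum_jz_j^2\Big)^{1-\gamma}\le\|B_sz\|^{2\gamma}. \tag{3.4}
$$

If $b\ge2\varepsilon/\lambda$, then (3.3) and (3.4) give $\|B_s^\gamma z\|\le\lambda^\gamma$. Otherwise, $\|B_s^\gamma z\|\le M^{2\gamma}b\le2M^{2\gamma}\varepsilon/\lambda$. Insert these bounds in (3.2) and take the supremum over $w$ and $h$. ∎

**Probabilistic bound.** It remains to estimate $\varepsilon$.

**Proposition 3.2 (Concentration).** *For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

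$$
\varepsilon\le M^2\sqrt{\frac{8\log(2/\delta)}{N}}. \tag{3.5}
$$

*Proof.* We regard Hilbert–Schmidt operators as vectors in a real Hilbert space, with norm $|\cdot|=\|\cdot\|_{\rm HS}$. The vectors $Z_i=(\xi_{X^{(i)}}-\mathbb E\xi_{X^{(i)}})/(2M^2)$ are independent and centered, and $|Z_i|\le1$. Their sum $W_N$ satisfies $\varepsilon\le2M^2|W_N|/N$.

Fix a vector $W=aV$ with $a\ge0$ and $|V|=1$. The random number $p=\frac12(1+\langle V,Z_i\rangle_{\rm HS})$ lies in $[0,1]$ and has mean $\frac12$. Moreover,

$$
|W+Z_i|^2\le a^2+2a\langle V,Z_i\rangle_{\rm HS}+1=p(a+1)^2+(1-p)(a-1)^2.
$$

For $\theta>0$, the function $y\mapsto\cosh(\theta\sqrt y)$ is increasing and convex on $[0,\infty)$, since its power series has nonnegative coefficients. Applying it and taking expectations gives

$$
\mathbb E\cosh(\theta|W+Z_i|)\le\tfrac12\cosh(\theta a+\theta)+\tfrac12\cosh(\theta a-\theta)=\cosh(\theta|W|)\cosh\theta.
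$$

By independence, we may use this conditionally with $W=Z_1+\dots+Z_{i-1}$. Induction then yields $\mathbb E\cosh(\theta|W_N|)\le(\cosh\theta)^N\le e^{N\theta^2/2}$. For $t>0$, Markov's inequality with $\theta=t/N$ gives

$$
\mathbb P(|W_N|>t)\le2e^{N\theta^2/2-\theta t}=2e^{-t^2/(2N)}.
$$

Take $t=\sqrt{2N\log(2/\delta)}$. ∎

### 3.1. Uniform convergence of the estimator

**Theorem 3.3 (Convergence rate of the reconstruction error).** *In the setting of Section 2, let $\gamma,\delta\in(0,1)$, $S>0$, $\alpha\in(0,\frac12)$, and $\lambda=cN^{-\alpha}$ with $c>0$. For every $N\ge1$, with probability at least $1-\delta$,*

$$
\|\widehat{\mathcal T}_{\lambda,N}-\mathcal T\|_{\mathcal F_S^\gamma}
\le\max\Big\{c^\gamma S,\ \frac2c\sqrt{8\log(2/\delta)}\,M^{2\gamma+2}S\Big\}\,
N^{-\min\{\alpha\gamma,\frac12(1-2\alpha)\}}.
$$

*In particular, (1.2) holds.*

*Proof.* Substituting (3.5) into (3.1) bounds the error by

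$$
S\max\Big\{c^\gamma N^{-\alpha\gamma},\ \frac2c\sqrt{8\log(2/\delta)}\,M^{2\gamma+2}N^{-\frac12(1-2\alpha)}\Big\}.
$$

Replace both powers of $N$ by the larger one. For (1.2), take $c=1$ and use $2\le7r_N$. ∎

**Remark 3.4 (The proportionality factor).** The hypothesis in [8] is written $\lambda\propto N^{-\alpha}$, and the constant displayed there corresponds to $c=1$. Some dependence on $c$ is unavoidable when $B_s\ne0$. Indeed, $\|\widehat{\mathcal T}_{\lambda,N}h\|\le M^2\|\mathcal Th\|/\lambda$, so for each fixed $N$ the reconstruction error tends to $S\|B_s\|^\gamma$ as $c\to\infty$.

**Remark 3.5 (A faster rate from the same lines).** By the Cauchy–Schwarz inequality in $\mathbb R^2$, the middle expression in (3.3) is at most $\sqrt{\lambda^2+\varepsilon^2}$. On the event (3.5), inequalities (3.2) and (3.4) therefore give, simultaneously for all $\lambda$, $\gamma$, and $S$,

$$
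\|\widehat{\mathcal T}_{\lambda,N}-\mathcal T\|_{\mathcal F_S^\gamma}\le S\Big(\lambda^2+\frac{8M^4\log(2/\delta)}{N}\Big)^{\gamma/2}.
$$

The rate is thus $N^{-\gamma\min\{\alpha,1/2\}}$ for every $\alpha>0$. Its best exponent is $\gamma/2$, compared with $\gamma/(2+2\gamma)$ in (1.2). The route through [2] described in Subsection 1.1 gives this order as well.

**Remark 3.6 (Separate interior and boundary samples).** The proof of Proposition 3.2 does not require identically distributed points. All the bounds hold for independent $X^{(i)}\sim\mu_i$ if $B_s$ is defined with $\mu=\frac1N\sum_i\mu_i$. This includes the design used in the experiments of [8], where prescribed numbers of points are drawn in $D$ and on $\partial D$.

## 4. Conclusions

The uniform convergence theorem of Hu and Ortega follows from the error identity (2.4), an estimate on one dual vector, and a Hoeffding-type bound. A long dual vector gives the term $\lambda^\gamma$, and a short one gives the term of order $1/(\lambda\sqrt N)$. Only one case occurs for each vector, which is why the maximum of the two terms bounds the error. Uniformity over inputs needs no further argument, because the dual problem does not involve the input.
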